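# A Critical Dimension for the Merging of Redundant Hidden Units in Online Learning

Claude

*Autonomous unpublished manuscript*

When a layered network has more hidden units than its teacher, the averaged learning equation predicts that the overlap singularity is stable. We determine its stability for the online algorithm itself. We assume a one-unit teacher, gaussian label noise, and a small constant learning rate, and we allow any number of student units. Two models are treated: gaussian radial basis functions of fixed width on a torus with uniform inputs, and perceptrons with an odd analytic sigmoid, hidden weights of unit length, and bounded isotropic inputs. An explicit index decides the outcome. If it is negative in all directions, all units almost surely merge, exponentially fast, from every initial state. If it is positive in all directions, the overlap has a positive Lyapunov exponent, and the units almost surely fail to merge into one unless they start identical. On a sufficiently large torus, gaussian units merge in dimensions one and two and fail to merge in dimensions four and higher. Perceptron units always merge when the input dimension is at most three. In higher dimensions, error function units with truncated gaussian inputs have a critical gain.

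## 1 Introduction

A student network that is larger than its teacher can represent the teacher in many ways. Several units may overlap and share the output weight of one teacher unit, or the extra units may be eliminated by zero output weights. The Fisher information degenerates on these sets, and learning near them differs from learning in regular models (Fukumizu & Amari, 2000; Amari, Park, & Ozeki, 2006; Cousseau, Ozeki, & Amari, 2008).

Wei, Zhang, Cousseau, Ozeki, and Amari (2008) studied this redundant case through the averaged learning equation. They found both singularities to be stable, argued that most trajectories end in elimination, and suggested that fluctuations may carry the others there as well. The averaged equation cannot settle the last point. Its linearization is neutral in every direction that splits a unit, so stability depends on the terms that averaging discards.

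Later work has mostly found that noise brings units together. Sato, Tsutsui, and Fujiwara (2020) observed noise-induced synchronization in a two-unit perceptron with one input. Chen, Kunin, Yamamura, and Ganguli (2023) called such attraction stochastic collapse. For a diffusion model, they proved a sharp local criterion in one dimension and a sufficient one in higher dimensions. Ramachandran and Sra (2026) build on a similar sufficient condition and note that noise alone supplies it only when there are few transverse directions. Label noise is also known to drive learning along a smooth manifold of minima toward flatter points (Blanc, Gupta, Valiant, & Valiant, 2020; Li, Wang, & Arora, 2022), but that theory needs a Hessian that is nondegenerate across the manifold. The long-run theory of Azizian, Iutzeler, Malick, and Mertikopoulos (2024) needs nondegenerate noise. Both requirements fail at the overlap.

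This letter gives a sharp, global answer for the discrete algorithm, without weight decay, for a one-unit teacher in the two symmetric models of section 2.1. We compute an index $\Lambda$ from the activation function and the input distribution. For all small learning rates, a negative index makes all student units merge almost surely, so that learning never ends in elimination. A positive index makes the overlap repel, although it is a global minimum of the error. The index does not depend on the student's width, the noise level, or the teacher's output weight. It does depend on the dimension. For gaussian units in dimension $n$, it is proportional to $n-3$ in the limit of a large torus.

The closest mathematical precedent is the theory of isotropic Brownian flows, where the top Lyapunov exponent of a gradient flow changes sign at dimension four (Le Jan, 1985; Baxendale & Harris, 1986). Hidden units differ from passive particles because they produce the error signal that moves them, and this feedback changes the exponent at leading order. We use perturbed test functions (Kushner, 1984), a rescaling in the manner of Pinsky and Wihstutz (1988), the stable manifold argument of Ruelle (1979), and occupation measures as in stochastic persistence (Benaïm, 2018).

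Section 2 sets up the models and derives the local stability of the overlap. Section 3 proves the global dichotomy. Section 4 evaluates the index, and section 5 discusses what remains open. Two estimates are proved in the appendix.

## 2 Online Learning Near the Overlap Singularity

**2.1 Two-Layer Networks.** A hidden unit computes $\phi(x,J)$, where $J$ lies in a compact manifold $M$ of dimension $n\ge1$ and curvature $\nu$. The average over the input $x$ is written $\langle\cdot\rangle$. We treat two cases.

1. **Radial basis function (RBF) networks.** Here $M=\mathbb R^n/P\mathbb Z^n$, the input is uniform on $M$, and
$$\phi(x,J)=\sum_{l\in\mathbb Z^n}\exp\left(-\tfrac12|x-J-Pl|^2\right).$$
We have $\nu=0$, and $\Pi$ denotes reduction modulo $P$.

2. **Multilayer perceptrons (MLPs).** Here $M$ is the unit sphere in $\mathbb R^{n+1}$ and $\phi(x,J)=g(J^Tx)$. The function $g$ is odd, bounded, and real analytic, with $g'>0$. The input has a bounded rotation-invariant density whose support is a ball. We have $\nu=1$, and $\Pi(J)=J/|J|$.

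A unit is a pair $\theta=(w,J)\in\mathbb R\times M$, and distances are taken in the product metric. In an MLP, $(w,J)$ and $(-w,-J)$ compute the same function and learn in the same way, so we identify them.

Let $\phi_1$ and $\phi_2$ be the Riemannian gradient and Hessian of $\phi$ in $J$. By symmetry, there are constants $\kappa_0,\kappa_2>0$ such that, at every $J$,
$$\langle\phi^2\rangle=\kappa_0,\qquad \langle\phi\phi_1\rangle=0,\qquad \langle\phi_1\phi_1^T\rangle=-\langle\phi\phi_2\rangle=\kappa_2I. \tag{2.1}$$

We also use a *density property*: the span of the functions $\phi(x,\cdot)$, with $x$ in the input support, is $C^2$-dense in the smooth functions on the torus and in the smooth odd functions on the sphere. On the torus this holds because no Fourier coefficient of $\phi$ vanishes. On the sphere, differentiation at $x=0$ yields all homogeneous polynomials of each degree $j$ with $g^{(j)}(0)\ne0$. There are infinitely many such odd $j$, so we obtain all odd polynomials on the sphere.

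**2.2 Learning Rule and Singular Region.** The student has $m$ units, and the teacher has the single unit $\theta^*=(p,v)$, with $p\neq0$:
$$f(x)=\frac1m\sum_{i=1}^m w_i\phi(x,J_i),\qquad y=f_0(x)+\varepsilon,\qquad f_0(x)=p\phi(x,v).$$
The noise $\varepsilon\sim N(0,\sigma^2)$, with $\sigma>0$, is independent of $x$. Each step draws a fresh example and applies the same map to all units:
$$\theta_i^+=F_{s,x}(\theta_i),\qquad F_{s,x}(w,J)=\bigl(w+s\phi,\ \Pi(J+sw\phi_1)\bigr),\qquad s=\eta\,(y-f(x)). \tag{2.2}$$
This is stochastic gradient descent on the squared error. The convention without the factor $1/m$ is recovered by replacing $(\eta,p,\sigma)$ with $(m\eta,p/m,\sigma/m)$.

The spread of the units is $D=\max_{i,j}\operatorname{dist}(\theta_i,\theta_j)$. The set $D=0$, where all units overlap with equal weights, is invariant. On it, learning reduces to the *one-unit chain*, which is equation 2.2 with $m=1$. An infinitesimal difference $\delta=(d,u)$ between two of the merged units evolves by
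$$\delta^+=A\delta, \tag{2.3}$$
where $A$ is the derivative of $F_{s,x}$ with $s$ held fixed.

For a unit tangent vector $u$ at $v$, define the index
$$\Lambda(u)=\frac1n\langle(\operatorname{tr}\phi_2)^2\rangle+2\langle|\phi_2u|^2\rangle-4\langle(u^T\phi_2u)^2\rangle-\frac{n\kappa_2^2}{\kappa_0}-2\nu(n-1)\kappa_2. \tag{2.4}$$
Its minimum and maximum over $u$ are $\Lambda_-$ and $\Lambda_+$.

Below, $\Delta$ is a one-step increment and $E$ is the expectation over one example given the current state. Positive constants $c,C$ may change from line to line but do not depend on $\eta$ or $m$, unless we say otherwise.

**2.3 Two Estimates.** Put $\rho(\theta)=\operatorname{dist}(\theta,\theta^*)/\sqrt\eta$. The following lemmas are proved in the appendix.

**Lemma 1.** *Fix $q$. For small $\eta$, the one-unit chain has a stationary distribution, and every stationary distribution $\pi$ satisfies $\int(1+\rho)^q\,d\pi\le C$.*

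**Lemma 2.** *Distinct units almost surely remain distinct. There is also $r_0>0$, independent of $\eta$ and $m$, such that the following hold whenever $D\le r_0$.*

*(a) For each fixed $j\ge1$ and small $\eta$, $E\,\Delta w_1^{2j}\le\eta(C-cw_1^{2j})$.*

*(b) If $\theta_1\ne\theta_2$, the ratio $R=\operatorname{dist}(\theta_1^+,\theta_2^+)/\operatorname{dist}(\theta_1,\theta_2)$ satisfies $E\log^2R\le C\log^2((2+|w_1|)/\eta)$. So does $R=|A\delta|/|\delta|$, for each $\delta\ne0$.*

**2.4 Coordinate Transformation.** Consider the one-unit chain near $\theta^*$. Write $w=p+\zeta$, and let $\xi\in\mathbb R^n$ be normal coordinates of $J$ at $v$. Tangent vectors are expressed in the orthonormal frame obtained by parallel transport along geodesics from $v$. Put $Y=(\zeta,\xi)/\sqrt\eta$, so that $|Y|=\rho$.

The symbol $O_j$ denotes a quantity bounded by $\eta^{j/2}$ times a fixed polynomial in $|Y|$ and $|\varepsilon|$. Thus $\zeta,\xi=O_1$ and $s=O_2$. Since $f_0-f=O_1$, we have $E[sG]=O_3$ for every bounded function $G$ of the input and the current state. We use the expansions below when $|Y|,|\varepsilon|\le\eta^{-\alpha}$, for a small fixed $\alpha>0$. Lemma 3 will handle the remaining cases.

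Equations 2.2 and 2.3 give
$$\begin{aligned}
\Delta\zeta&=s\phi,\qquad \Delta\xi=sw\phi_1+r,\qquad \Delta d=s\phi_1^Tu,\\
\Delta u&=s\phi_1d+\Bigl(sw\phi_2-\frac\nu2s^2w^2(|\phi_1|^2I-\phi_1\phi_1^T)+\Omega\Bigr)u+O_5|\delta|.
\end{aligned} \tag{2.5}$$
On the torus, $r=0$ and $\Omega=0$. On the sphere, normalization agrees with the exponential map up to cubic terms, and the term with $\nu$ comes from the Jacobi equation. The coordinate error $r$ is $O(|s||\xi|^2+s^2|\xi|+|s|^3)$, with leading part linear in $s$. Hence $r=O_4$ and $Er=O_5$. The matrix $\Omega$ is the rotation of the frame during the step. It is antisymmetric, linear in $s$, and zero at $\xi=0$, so $\Omega=O_3$ and $E\Omega=O_4$.

Let $k(J)=\langle\phi(x,v)\phi(x,J)\rangle$. This function is even in $\xi$, and its Hessian is $-\kappa_2I+H(\xi)+O(|\xi|^4)$, with $H$ quadratic. The Laplacian of the kernel is the same in either argument, so
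$$\operatorname{tr}H(\xi)=\tfrac12\langle(\operatorname{tr}\phi_2)\,\xi^T\phi_2\xi\rangle. \tag{2.6}$$
By equation 2.1,
$$\begin{aligned}
E[s\phi]&=-\eta\bigl(\kappa_0\zeta+\tfrac12p\kappa_2|\xi|^2\bigr)+O_6,\\
E[s\phi_1]&=-\eta p\kappa_2\xi+O_5,\\
E[s\phi_2]&=\eta\bigl(\kappa_2\zeta I+pH(\xi)\bigr)+O_6.
\end{aligned} \tag{2.7}$$
Also, $E[s^2G]=\eta^2\sigma^2\langle G\rangle+O_6$.

With $\mathsf K=\operatorname{diag}(\kappa_0,p^2\kappa_2I)$, it follows that $E\Delta Y=-\eta\mathsf KY+O_3$ and $E[\Delta Y\Delta Y^T]=\eta\sigma^2\mathsf K+O_3$. Let $\mathcal L_0$ be the Ornstein-Uhlenbeck generator with drift $-\mathsf KY$ and diffusion matrix $\sigma^2\mathsf K$. Its stationary law is $N(0,\tfrac12\sigma^2I)$. A *gaussian average* will mean an average over $Y$ under this law.

Much of the motion of $\delta$ merely follows the fluctuations of $Y$. We remove that part by using the coordinates $Z=(z_0,z)$, where
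$$z_0=\sqrt\eta\,\Bigl(d-\frac{\xi^Tu}p\Bigr),\qquad z=(1+\beta p\zeta)u-(1+\beta_1\zeta)\frac{\xi d}p, \tag{2.8}$$
$$\beta=\frac{\kappa_2}{\kappa_0},\qquad \beta_1=\frac{p\kappa_2(\beta p^2-1)}{\kappa_0+p^2\kappa_2}.$$
The factor $\sqrt\eta$ keeps visible the weak noise by which a difference of output weights creates a difference of positions. The inverse transformation has the form
$$u=(I+O_1)z+\Bigl(\frac\xi p+O_2\Bigr)\frac{z_0}{\sqrt\eta},\qquad d=O_1z+(1+O_2)\frac{z_0}{\sqrt\eta}, \tag{2.9}$$
with coefficients that depend only on the current state.

**2.5 Equations of Learning.** Write $\Delta z=\mathsf Pu+\mathsf Qd$, and put $\beta_2=\beta p-\beta_1-1/p$. Up to terms of order $O_4$ whose means are $O_5$, equation 2.5 gives
$$\begin{aligned}
\mathsf P={}&\beta ps\phi I+(1+\beta p\zeta+\beta ps\phi)sw\phi_2-\frac sp(\xi+sp\phi_1)\phi_1^T\\
&-\frac\nu2s^2p^2(|\phi_1|^2I-\phi_1\phi_1^T)+\Omega,\\
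\mathsf Q={}&s\Bigl(\beta_2\zeta\phi_1-\frac{\beta_1}p\phi\xi\Bigr)+(\beta p-\beta_1)s^2\phi\phi_1.
\end{aligned}$$
Thus $\mathsf P=sp\psi+O_3$, where $\psi=\phi_2+\beta\phi I$ is evaluated at $v$. We have $\langle\psi\phi\rangle=0$, and the density property shows that $\psi\not\equiv0$.

The choice of $\beta_1$ gives
$$E\mathsf Q=\eta\zeta\xi\,(-p\kappa_2\beta_2+\kappa_0\beta_1/p)+O_5=O_5.$$
The choice of $\beta$ cancels the terms of order $O_3$ in $E\mathsf P$, leaving
$$\begin{aligned}
E\mathsf P={}&\eta\Bigl[(1+\beta p^2)\kappa_2\zeta^2I+p^2H(\xi)-\tfrac12\beta p^2\kappa_2|\xi|^2I+\kappa_2\xi\xi^T\Bigr]\\
&-\eta^2\sigma^2\kappa_2\Bigl[1+\beta p^2+\frac\nu2(n-1)p^2\Bigr]I+E\Omega+O_5.
\end{aligned}$$
Both models are invariant under signed permutations of the coordinates of $\xi$. The gaussian average of the leading term is therefore a multiple of $I$, and we can find it from the trace. The antisymmetric term contributes nothing. By equation 2.6, the average is $\eta^2\sigma^2p^2aI$, where
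$$a=\frac1{4n}\langle(\operatorname{tr}\phi_2)^2\rangle-\frac{n+2}4\beta\kappa_2-\frac\nu2(n-1)\kappa_2. \tag{2.10}$$

In $\Delta(d-\xi^Tu/p)$, the coefficient of $u$ is $O_3$ and has mean $O_4$. The coefficient of $d$ is $-(s/p)(\xi+sp\phi_1)^T\phi_1+O_5$. Its mean has leading term $\eta\kappa_2|\xi|^2-\eta^2\sigma^2n\kappa_2$, whose gaussian average is $-\tfrac12\eta^2\sigma^2n\kappa_2$.

Substituting equation 2.9, we obtain
$$\Delta z=s(p\psi z+\chi z_0)+O_3|Z|,\qquad \Delta z_0=O_3|Z|,\qquad E\Delta Z=\eta^2\mathsf B(Y)Z+O_5|Z|. \tag{2.11}$$
Here $\chi=(\psi\xi+\beta_2\zeta\phi_1-\beta_1\phi\xi/p)/\sqrt\eta$, with the functions evaluated at $v$, is linear in $Y$. The matrix $\mathsf B$ is a polynomial of degree at most three.

We have just computed the gaussian averages of the diagonal blocks of $\mathsf B$. The block from $z$ to $z_0$ is zero. The block from $z_0$ to $z$ is the coefficient of $\eta^{5/2}$ in a Taylor series in $(\zeta,\xi,\eta)=(\sqrt\eta Y,\eta)$. It is therefore odd in $Y$, and its gaussian average vanishes.

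The cross-covariance of $\psi z$ and $\chi$ is also odd in $Y$. By symmetry, the gaussian average of $\sigma^2\langle\chi\chi^T\rangle$ is a multiple $bI$ of the identity. Since $\langle\psi\phi\rangle=0$,
$$nb\ge\tfrac12\sigma^4\langle\operatorname{tr}\psi^2\rangle>0.$$
The averaged generator of $Z$ is thus
$$\begin{aligned}
\mathcal L\Psi={}&-\frac{\sigma^2n\kappa_2}2z_0\partial_{z_0}\Psi+\sigma^2p^2a\,z^T\nabla_z\Psi\\
&+\frac{\sigma^2p^2}2\bigl\langle(\psi z)^T\nabla_z^2\Psi\,(\psi z)\bigr\rangle+\frac b2z_0^2\operatorname{tr}\nabla_z^2\Psi.
\end{aligned} \tag{2.12}$$
The next lemma justifies the averaging, with an error bound valid on the whole parameter space.

**Lemma 3.** *Let $\Psi$ be smooth on $\mathbb R^{n+1}\setminus\{0\}$, with $\Psi(tZ)=\Psi(Z)+\log|t|$. There are $C,q$ and, for each small $\eta$, a continuous function $\Psi_\eta(\theta,\delta)$ on nonzero tangent vectors with the following properties. The difference $\Psi_\eta-\log|\delta|$ is bounded by $C/\eta$ and is unchanged by scaling $\delta$. Under equation 2.3, at every $(\theta,\delta)$,*
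$$\inf\mathcal L\Psi-C\sqrt\eta(1+\rho)^q\le\eta^{-2}E\Delta\Psi_\eta\le\sup\mathcal L\Psi+C\sqrt\eta(1+\rho)^q. \tag{2.13}$$

**Proof.** In the range of our expansions, equation 2.11 and Taylor's formula give
$$E\Delta\Psi(Z)=\eta^2\Bigl(\mathcal L\Psi(Z)+\sum_jR_j(Y)G_j(Z)\Bigr)+O_5.$$
The sum is finite. Each $G_j$ is smooth and homogeneous of degree zero, and each $R_j$ is a polynomial of degree at most three with zero gaussian average.

Expansion in Hermite polynomials gives polynomials $S_j$ of degree at most three with $\mathcal L_0S_j=-R_j$. Since $\Delta Y=O_1$, $\Delta G_j=O_2$, and $E\Delta G_j=O_4$, we have
$$E\Delta(S_jG_j)=-\eta R_jG_j+O_3.$$
Hence $\Psi+\eta\sum_jS_jG_j$ has mean increment $\eta^2\mathcal L\Psi+O_5$. Define $\Psi_\eta$ by joining this function to $\log|\delta|$ with a fixed cutoff that equals one near $\theta^*$. The bound $C/\eta$ is immediate.

By lemma 2, $\Delta\Psi_\eta$ has $L^2$ norm at most $C(1+|w|)/\eta$. When $\rho\le\eta^{-\alpha}$, the event $|\varepsilon|>\eta^{-\alpha}$ therefore contributes less than any power of $\eta$. The same is true of its contribution to the moments used above. When $\rho>\eta^{-\alpha}$, the $L^2$ bound alone implies equation 2.13, if $q$ is large enough. ∎

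**2.6 Stability Analysis.** For a unit vector $u$, replacing $\phi_2$ by $\psi$ lowers both $\langle|\phi_2u|^2\rangle$ and $\langle(u^T\phi_2u)^2\rangle$ by $\beta\kappa_2$. With $u=z/|z|$, the first three terms of $\mathcal L$ applied to $\log|z|$ therefore give
$$\sigma^2p^2\Bigl(a+\tfrac12\langle|\psi u|^2\rangle-\langle(u^T\psi u)^2\rangle\Bigr)=\tfrac14\sigma^2p^2\Lambda(u).$$

For an upper bound, take $\Psi=\log|z_0|+h(\log|z|-\log|z_0|)$. Choose $h$ smooth and zero on $(-\infty,R]$, with $0\le h''\le1/R$ and with $h'=1$ for large arguments. Then $\Psi$ is smooth away from $Z=0$, and
$$\mathcal L\Psi\le\sigma^2\max\Bigl\{\frac{p^2\Lambda_+}4,-\frac{n\kappa_2}2\Bigr\}+\frac CR+Ce^{-2R}. \tag{2.14}$$

For a lower bound, let $n\ge3$ and take $\Psi=\tfrac12\log(|z|^2+\epsilon z_0^2)$. Put $t=\epsilon z_0^2/(|z|^2+\epsilon z_0^2)$. The first three terms of $\mathcal L\Psi$ sum to at least $\tfrac14\sigma^2p^2\Lambda_--Ct$, with $C$ independent of $\epsilon$. The last term is at least $b(n-2)t/(2\epsilon)$. For a small fixed $\epsilon$, we obtain
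$$\mathcal L\Psi\ge\tfrac14\sigma^2p^2\Lambda_-\quad\text{everywhere}. \tag{2.15}$$

These two inequalities give the local result.

**Theorem 1.** *In either model of section 2.1, start the one-unit chain from an ergodic stationary distribution, and let $\delta_0\ne0$ evolve by equation 2.3. Almost surely,*
$$\limsup_{t\to\infty}\frac{\log|\delta_t|}t\le\eta^2\sigma^2\Bigl(\max\Bigl\{\frac{p^2\Lambda_+}4,-\frac{n\kappa_2}2\Bigr\}+o(1)\Bigr).$$
*If $n\ge3$, then also, almost surely,*
$$\liminf_{t\to\infty}\frac{\log|\delta_t|}t\ge\eta^2\sigma^2\Bigl(\frac{p^2\Lambda_-}4-o(1)\Bigr).$$
*The terms $o(1)$ are deterministic and tend to zero with $\eta$.*

**Proof.** Sum equation 2.13 along the trajectory. The martingale increments have bounded variance by lemmas 1 and 2, so their time average tends to zero. The time average of $(1+\rho)^q$ has a limit at most $C$, by lemma 1 and the ergodic theorem. Now use equation 2.14 with $R$ arbitrarily large, and equation 2.15. ∎

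## 3 Global Dynamics of Learning

We now return to $m$ units with an arbitrary initial state. Throughout, $\eta$ is small and fixed.

**3.1 Reachable States.** Gaussian label noise can steer the units.

**Lemma 4.** *Let $\theta^0$ be any unit and let $r>0$. From every state, there is a positive probability that at some time all units lie within distance $r$ of $\theta^0$. From every state with $D>0$, there is a positive probability of reaching $D>r_0$. Each probability is bounded below on compact sets of the states in question.*

**Proof.** Given the past, the law of $(s,x)$ has full support on the product of $\mathbb R$ and the input support. It suffices to reach the desired open set by finitely many maps $F_{s,x}$. By the density property and Euler approximation, such compositions approximate every flow
$$\dot w_i=V(J_i),\qquad \dot J_i=w_i\nabla V(J_i).$$
Here $V$ is any smooth function, odd in the MLP case, and it may depend piecewise continuously on time.

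In the MLP case, choose representatives of all units and of $\theta^0$ in one open hemisphere. Odd functions can be prescribed freely on its compact subsets. In both cases, count identical units once.

Run the flow briefly with $V(J_i)\ne0$ and $\nabla V(J_i)\ne0$ for all $i$. Afterward, all weights are nonzero. All positions are distinct too, because units with equal positions and different weights have different velocities. We can now prescribe $V$ and $\nabla V$ independently at the points $J_i$. This lets us move the positions, without collisions, into any small ball, and then set the weights at will. Both target sets can be reached in this way.

The probability of hitting an open set is lower semicontinuous in the initial state. This gives the last assertion. ∎

**3.2 Return from Large Weights.** The error does not confine the parameters, because large output weights can cancel. The noise breaks such cancellations.

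**Lemma 5.** *For fixed $m$ and small $\eta$, there is a compact set that learning visits infinitely often, almost surely, from every initial state.*

**Proof.** Constants in this proof may depend on $m$ and $\eta$. Put $W^2=m^{-1}\sum_iw_i^2$. If $\eta\sup\phi^2\le1$, then
$$\Delta W^2\le2\eta(y-f)f+\eta(y-f)^2=\eta(y^2-f^2).$$
The mean change of $W^2$ in two steps is thus at most $\eta(2Ey^2-G)$, where $G=\langle f^2\rangle+E\langle(f^+)^2\rangle$. It suffices to show that $G\to\infty$ as $W\to\infty$. The nonnegative function $W^2$ then has uniformly negative two-step drift outside a compact set, which forces a return to that set.

Suppose instead that $G$ stays bounded along a sequence with $W\to\infty$. Pass to a subsequence with $w_i/W\to\bar w_i$ and $J_i\to\bar J_i$, and define
$$S(\tau,x,\tilde x)=\frac1m\sum_i\bar w_i\,\phi\bigl(\tilde x,\Pi(\bar J_i+\tau\bar w_i\phi_1(x,\bar J_i))\bigr).$$
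The derivative $\partial_\tau S(0,x,x)=m^{-1}\sum_i\bar w_i^2|\phi_1(x,\bar J_i)|^2$ has mean $n\kappa_2>0$. Hence $|S|\ge c$ on a product $T\times X_1\times X_2$, where $T$ is a bounded interval and $X_1,X_2$ have positive input probability.

If $x\in X_1$ and $sW\in T$, then $f^+(\tilde x)/W-S(sW,x,\tilde x)\to0$ uniformly. On this event, $\langle(f^+)^2\rangle\ge cW^2$.

Since $\langle f^2\rangle$ is bounded, $|f(x)|\le C$ on at least half of $X_1$ by measure. For these inputs, $s$ is gaussian with bounded mean and fixed variance, so $sW\in T$ has probability at least $c/W$. Therefore $G\ge cW$, a contradiction. ∎

**3.3 Trajectories That Stay Near the Singularity.** Let $\mathcal E$ be the event that $D_t\le r_0$ for all $t\ge0$.

**Lemma 6.** *Fix $q$ and let $\eta$ be small. Almost surely on $\mathcal E$:*

*(a) The time averages of $|w_1|^{q+2}$ are bounded.*

*(b) For every $r>0$, the fraction of time with $D>r$ tends to zero.*

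*(c) The time averages of $(1+\rho(\theta_1))^q$ have upper limit at most $C$.*

**Proof.** Let $\tau$ be the first time at which $D>r_0$, and choose $2j\ge q+2$. Lemma 2(a), with exponent $4j$, bounds the expectation of $w_1(t)^{4j}1_{\{t\le\tau\}}$ uniformly in $t$. The martingale increments of $w_1^{2j}$, stopped at $\tau$, therefore obey the strong law of large numbers. Summing lemma 2(a) with exponent $2j$ proves (a).

By lemma 4, the probability of reaching $D>r_0$ is bounded below on the compact set $\{r\le D\le r_0,\ |w_1|\le R\}$. By Lévy's zero-one law, this set is visited only finitely often on $\mathcal E$. Part (a) makes the fraction of time with $|w_1|>R$ small when $R$ is large. This proves (b).

By (a), the empirical distributions of $\theta_1$ are tight. As $D\to0$, the transition law of $\theta_1$ approaches that of the one-unit chain, uniformly for bounded $w_1$. Apply the martingale strong law to a countable determining family of bounded continuous functions. Together with (b), this shows that every limit of the empirical distributions is stationary for the one-unit chain. Part (c) follows from lemma 1, since (a) supplies uniform integrability. ∎

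**3.4 The Two Phases.** We can now prove the main result.

**Theorem 2.** *Consider either model of section 2.1, trained by equation 2.2 on a one-unit teacher with $p\ne0$ and gaussian label noise with $\sigma>0$. There are positive constants $\eta_0,r_0,\gamma,C$, depending only on the model, $p$, and $\sigma$, such that the following hold for all $0<\eta<\eta_0$ and all $m\ge2$.*

*(i) If $\Lambda_+<0$, then from every initial state, almost surely,*
$$\limsup_{t\to\infty}\frac{\log D_t}t\le-\gamma\eta^2, \tag{3.1}$$
*and every unit satisfies*
$$\limsup_{t\to\infty}\frac1t\sum_{j<t}\operatorname{dist}(\theta_i(j),\theta^*)^2\le C\eta. \tag{3.2}$$

*(ii) If $\Lambda_->0$, then from every initial state with $D_0>0$, almost surely $D_t>r_0$ for infinitely many $t$.*

**Proof of (i).** Take a reference trajectory on $D=0$, started from an ergodic stationary distribution of the one-unit chain. Along it, the derivative of the $m$-unit update splits into two orthogonal parts. Deviations of the units from their mean perturbation evolve by $A$. The mean perturbation evolves by the full derivative $B$ of the one-unit update, in which $s$ is also differentiated.

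By theorem 1, applied to a basis, the products of $A$ have exponent at most $-2\gamma\eta^2$, for some $\gamma>0$. To treat $B$, let $L(\theta)=\tfrac12\langle(f_0-w\phi)^2\rangle$. Its Hessian at $\theta^*$ is the positive definite matrix $\mathsf K$. For a fixed $q$,
$$\begin{aligned}
E|B\delta|^2&\le|\delta|^2-2\eta\,\delta^T\nabla^2L\,\delta+C\eta^2(1+|w|)^q|\delta|^2\\
&\le\bigl(1-c\eta+C\eta^{3/2}(1+\rho)^q\bigr)|\delta|^2.
\end{aligned}$$
Dividing the squared perturbation by the product of these factors gives a nonnegative supermartingale. Lemma 1 and the ergodic theorem then show that the products of $B$ have exponent at most $-c\eta$.

The full derivative thus has exponent at most $-2\gamma\eta^2$. For a stationary ergodic sequence of matrices with integrable $\log^+$ norm, the exponent is the infimum over $N$ of $N^{-1}$ times the mean log norm of the $N$-step product (Furstenberg & Kesten, 1960). We can therefore choose $N$ and $0<\epsilon<1$ so that
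$$a_j=\epsilon+\|\text{derivative over the $j$th block of $N$ steps}\|$$
has mean logarithm less than $-\gamma\eta^2N$.

Consider the maps from the start of block $j$ to each time in that block. Let $\Gamma_j\ge1$ bound their first and second derivatives on the unit ball about the reference state. We may take $\Gamma_j$ to be a fixed polynomial in the magnitudes of the starting weight and the labels in the block. By stationarity and integrability, $j^{-1}\log\Gamma_j\to0$ almost surely.

Let $\ell_j$ be the distance, at the start of block $j$, between the reference trajectory and another trajectory fed the same examples. Then
$$\ell_{j+1}\le a_j\ell_j\qquad\text{whenever }\Gamma_j\ell_j\le\epsilon.$$
By the ergodic theorem, with positive probability the averages of $\log a_j$ have a limit below $-\gamma\eta^2N$. On that event, $\sup_j\Gamma_ja_0\cdots a_{j-1}<\infty$. Induction gives $\ell_j\le a_0\cdots a_{j-1}\ell_0$ whenever $\ell_0$ is below a positive random radius. Distances within block $j$ are at most $\Gamma_j\ell_j$, so equation 3.1 holds for these trajectories.

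By Fubini's theorem, there are a unit $\theta^0$ and a ball about $(\theta^0,\dots,\theta^0)$ on which the probability of equation 3.1 is bounded below. By lemma 4, this probability is bounded below on every compact set. Its value along the trajectory converges to the indicator of the event, by Lévy's zero-one law. Lemma 5 excludes the limit zero. Hence equation 3.1 holds almost surely.

Eventually $D_t\le r_0$, so lemma 6(c) and the Markov property give equation 3.2.

**Proof of (ii).** The formulas of section 4 show that $\Lambda_->0$ forces $n\ge3$. Let $\Psi_\eta$ correspond to the function in equation 2.15. Number the units so that $\theta_1\ne\theta_2$, and let $\delta_t$ be a shortest tangent vector leading from $\theta_1(t)$ to $\theta_2(t)$. Put $\Xi_t=\Psi_\eta(\theta_1(t),\delta_t)$. On $\mathcal E$, this sequence is bounded above.

Compare $E\Delta\Xi$ with the mean increment under the linear equation 2.3. For a fixed example, $(\delta^+-A\delta)/|\delta|\to0$ as $D\to0$, uniformly for bounded $w_1$. Lemma 2(b) keeps both length ratios away from zero in probability and makes their logarithms uniformly integrable. Since $\Psi_\eta$ is continuous, the difference between the two mean increments tends to zero as $D\to0$, uniformly for bounded $w_1$. For all $D\le r_0$, it is at most $C(1+|w_1|)/\eta$. By lemma 6(a) and (b), its time average tends to zero on $\mathcal E$.

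The martingale increments of $\Xi$, stopped on leaving $D\le r_0$, have bounded variance by lemma 2. Equations 2.13 and 2.15 and lemma 6(c) now give, almost surely on $\mathcal E$,
$$\liminf_{t\to\infty}\frac{\Xi_t}t\ge\eta^2\Bigl(\frac{\sigma^2p^2\Lambda_-}4-C\sqrt\eta\Bigr)>0.$$
This contradicts the upper bound, so $\mathcal E$ has probability zero. Distinct units remain distinct, so the same argument applies after every deterministic time. ∎

**Remark 1.** At a state with zero generalization error, the trace of the Hessian is proportional to $\sum_i(\kappa_0+n\kappa_2w_i^2)$. By the density property, the weights of the units located at $v$ sum to $mp$. Hence $(\theta^*,\dots,\theta^*)$ is the unique flattest global minimum in both phases. Flatness alone therefore does not decide whether units merge.

**Remark 2.** Theorem 2 describes infinite runs. It does not estimate the waiting time before merging in (i), or the frequency of the separations in (ii), which may be very low.

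## 4 Critical Dimension and Critical Gain

**4.1 RBF Networks.** Let $\omega$ have independent coordinates on $(2\pi/P)\mathbb Z$, with probabilities proportional to $e^{-\omega_j^2}$. Put $\mu_2=\mathbb E\omega_1^2$ and $\mu_4=\mathbb E\omega_1^4$. Parseval's identity gives $\kappa_2=\kappa_0\mu_2$ and
$$\langle(\phi_2)_{ij}(\phi_2)_{kl}\rangle=\kappa_0\,\mathbb E[\omega_i\omega_j\omega_k\omega_l].$$
Equation 2.4 becomes
$$\frac{\Lambda(u)}{\kappa_0}=2(n-3)\mu_2^2+(\mu_4-3\mu_2^2)\Bigl(3-4\sum_ju_j^4\Bigr). \tag{4.1}$$
Along a coordinate axis this equals $(2n-3)\mu_2^2-\mu_4$, which is negative for $n\le2$ and every $P$. As $P\to\infty$, we have $\mu_2\to1/2$ and $\mu_4-3\mu_2^2\to0$.

**Corollary 1.** *There is an absolute constant $P_0$ such that, for gaussian RBF networks of period $P\ge P_0$, theorem 2(i) applies when $n\le2$ and theorem 2(ii) applies when $n\ge4$.*

The coefficient $2(n-3)$ is the sum of three contributions. The noise acting directly on the difference of two units gives $2(n-4)$, as for an isotropic gradient flow. The fluctuation of their common center adds $n+2$. The resulting decrease of their mean output weight subtracts $n$.

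**4.2 Multilayer Perceptrons.** Write $\langle\phi(x,J)\phi(x,\tilde J)\rangle=K(J^T\tilde J)$, and evaluate $K,K',K''$ at $1$. Then $\kappa_0=K$ and $\kappa_2=K'$. Differentiating twice in each argument gives, with Kronecker deltas,
$$\langle(\phi_2)_{ij}(\phi_2)_{kl}\rangle=(K'+K'')\delta_{ij}\delta_{kl}+K''(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$
The index is the same in every direction:
$$\Lambda=3(n-2)K''-nK'\Bigl(1+\frac{K'}K\Bigr). \tag{4.2}$$
Thus theorem 2 decides every MLP of section 2.1 with $\Lambda\ne0$. The index is negative for $n=2$ by equation 4.2, and for $n=1$ directly by equation 2.4. When $\Lambda>0$, the two bounds of theorem 1 agree, and small differences between units grow at the rate $(\tfrac14\sigma^2p^2\Lambda+o(1))\eta^2$.

For an explicit example, take $g(t)=\sqrt{2/\pi}\int_0^te^{-r^2/2}dr$. For inputs $N(0,\varsigma^2I)$, define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=\varsigma^2/(1+\varsigma^2)$. The kernel is $K(t)=(2/\pi)\arcsin(t\sin\vartheta)$ (Saad & Solla, 1995), so
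$$\Lambda=\frac{2n}\pi\tan^3\vartheta\,\Bigl[3\Bigl(1-\frac2n\Bigr)-\cot^2\vartheta-\frac{\cot\vartheta}\vartheta\Bigr].$$
The bracket increases strictly from $-\infty$ to $3(1-2/n)$. For $n\ge3$, it vanishes at exactly one gain $\varsigma_n$. Conditioning the input on a ball changes $\Lambda$ by an amount that tends to zero as the radius grows.

**Corollary 2.** *Theorem 2(i) applies to every MLP of section 2.1 with input dimension $n+1\le3$. For $n\ge3$, take the error function, a gain $\varsigma\neq\varsigma_n$, and inputs $N(0,\varsigma^2I)$ conditioned on a sufficiently large centered ball. Then theorem 2(i) applies if $\varsigma<\varsigma_n$, and theorem 2(ii) applies if $\varsigma>\varsigma_n$.*

As $n\to\infty$, the critical gain decreases to approximately $1.37$.

## 5 Conclusion

For a one-unit teacher in two symmetric models, we have determined when online learning with gaussian label noise and a small constant rate merges all redundant units. The averaged equation gives the same picture in every dimension, whereas the algorithm has two phases. In the first, a student of any width ends as one effective unit that fluctuates about the teacher. In the second, the units keep separating, however small the learning rate is.

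Several questions remain. We have not decided the boundary cases, which include gaussian units in dimension three. We have not described the long-run distribution in the repelling phase, or whether some units can merge there when $m\ge3$. Teachers with several units, trainable RBF widths, and unnormalized MLP weights are also outside the theorems.

## Appendix: Proofs of the Two Estimates

**A.1 Proof of Lemma 1.** The argument follows the pattern of Freidlin and Wentzell (2012), with shifts of the labels as controls.

*The error surface.* Up to a constant,
$$L=\frac{\kappa_0}2\Bigl(w-\frac{pk}{\kappa_0}\Bigr)^2-\frac{p^2k^2}{2\kappa_0}.$$
Local minima of $L$ correspond to local maxima of $|k|$, and its critical points satisfy $k\nabla k=0$.

For RBF networks, $k$ is a product of positive periodized gaussians. By Jacobi's product formula, each factor has one maximum, one minimum, and no other critical point.

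For MLPs, $k$ is odd. Let $\vartheta\in(0,\pi)$ be the angle from $v$ to $J$, and let $x_1,x_2$ be the components of $x$ along $J$ and $dJ/d\vartheta$. Reflection in $x_2$ gives
$$\frac{dk}{d\vartheta}=\frac12\Bigl\langle\bigl[g(x_1\cos\vartheta-x_2\sin\vartheta)-g(x_1\cos\vartheta+x_2\sin\vartheta)\bigr]g'(x_1)x_2\Bigr\rangle<0.$$

In both models, $L$ is therefore proper and has finitely many critical values. Its only local minimum is the nondegenerate point $\theta^*$.

*Large weights.* We have $w^+=(1-\eta\phi^2)w+\eta y\phi$. Since $\phi\ne0$ for almost every input, $\langle e^{-W\phi^2}\rangle\to0$ as $W\to\infty$. This average does not depend on $J$. Treating $w\ge W$ and $w<W$ separately gives, for a large fixed $W$,
$$Ee^{w^+/\eta}\le\tfrac12e^{w/\eta}+Ce^{W/\eta}.$$
The same holds for $-w$. The chain is Feller, so stationary distributions exist, and each satisfies
$$\int\cosh(w/\eta)\,d\pi\le Ce^{W/\eta}. \tag{A.1}$$

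*Paths of small cost.* Let $h(\tau,x)$ be bounded and piecewise Lipschitz in $\tau$. Shifting the $j$th label by $h(\eta j,x)$ changes the averaged equation to
$$\dot\theta=-\nabla L+\bigl(\langle h\phi\rangle,\ w\langle h\phi_1\rangle\bigr).$$
Call $\int\langle h^2\rangle d\tau$ the cost. On a fixed time interval, the chain stays within any fixed distance of this equation's solution with probability at least $1-Ce^{-c/\eta}$, uniformly for starting points in a compact set. Indeed, stop the chain on leaving a larger compact set. Its increments are then $\eta$ times the drift, plus martingale differences that are subgaussian on the scale $\eta$, plus $O(\eta^2(1+\varepsilon^2))$. Exponential martingale bounds and Gronwall's inequality give the claim.

Choosing $h=w\phi-f_0+h_0\phi+h_1^T\phi_1$ along a path gives $\dot w=\kappa_0h_0$ and $\dot J=\kappa_2wh_1$. Two points of a compact set at distance at most $\tau^2$ can thus be joined in time $O(\tau)$ with bounded $h$. First make $|w|\ge\tau$, then move $J$, and finally adjust $w$. The cost is $O(\tau)$.

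Let $U$ be a small open ball about $\theta^*$, on whose boundary $-\nabla L$ points inward. From any point, follow the gradient flow until it is very close to a critical point in its limit set. If that point is not $\theta^*$, move at arbitrarily small cost to a nearby point below its critical value, and repeat. There are finitely many critical values, so $U$ is reached at arbitrarily small total cost.

By continuity and compactness, for each $\epsilon>0$ there are an integer $T$ and finitely many controls of cost less than $\epsilon$ with the following property. Each point of $\mathcal K=\{|w|\le W+1\}$ is carried by one of them into a fixed compact subset of $U$ at time $T$.

*Balance of probability.* Put $N=\lfloor1/\eta\rfloor$. A chain started in $U$ is outside $U$ after $N$ steps with probability at most $Ce^{-c_0/\eta}$, for some $c_0>0$. After $TN$ steps, this probability is at most $CTe^{-c_0/\eta}$.

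Choose $\epsilon=c_0\sigma^2/2$. For small $\eta$, the relative entropy of each shifted law with respect to the true law is at most $\epsilon/(2\sigma^2\eta)$. By the data-processing inequality, an event with shifted probability at least $1/2$ has true probability at least $\tfrac14e^{-c_0/(2\eta)}$. This applies to the passage from $\mathcal K$ to $U$ in $TN$ steps.

Under a stationary law, the passages into and out of $U$ have equal probability. Hence
$$\pi(\mathcal K\setminus U)\le Ce^{-c_0/(2\eta)}. \tag{A.2}$$

*Moments.* Put $G=1+\rho^2$. On $U$, we have $E\Delta G\le\eta(C-cG)$ and $E|\Delta G|^l\le C(\eta G)^{l/2}$ for each fixed $l$. The binomial formula gives $E\Delta G^j\le\eta(C-cG^j)$ there. Outside $U$, both $G^j$ and $E(G^+)^j$ are at most $C\eta^{-j}(1+|w|)^{2j}$. Their integrals over that region are exponentially small, by equations A.1 and A.2. Since $\int E\Delta G^j\,d\pi=0$, we conclude that $\int G^jd\pi\le C$. ∎

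**A.2 Proof of Lemma 2.** We have
$$w_1^+-w_2^+=w_1-w_2+s\bigl(\phi(x,J_1)-\phi(x,J_2)\bigr).$$
If $J_1\ne J_2$, the bracket is a nonzero analytic function of $x$, by the density property. It is therefore nonzero almost surely, and $s$ has a density given $x$. If $J_1=J_2$, the weight difference is unchanged. In the MLP case, the same reasoning applies to both representatives of $\theta_2$. Thus distinct units remain distinct.

For (a), note that $f=w_1\phi+O(D(1+|w_1|))$, where $\phi=\phi(x,J_1)$. Therefore
$$w_1^+=\bigl(1-\eta\phi^2+O(\eta r_0)\bigr)w_1+O\bigl(\eta(1+|y|)\bigr).$$
Choose $r_0$ small compared with $\kappa_0=\langle\phi^2\rangle$, and expand the $2j$th power.

For (b), the upper tail is controlled by $R\le C(1+|s|(1+|w_1|))$. For the lower tail, consider the functions
$$h(x)=\frac{\phi(x,J_1)-\phi(x,J_2)}{\operatorname{dist}(J_1,J_2)},\qquad 0<\operatorname{dist}(J_1,J_2)\le r_0,$$
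together with their limits $u^T\phi_1$. For small $r_0$, they form a $C^\infty$-compact family of nonzero analytic functions. By compactness, on a ball of fixed radius about any input, each has a directional derivative of bounded order that is bounded away from zero.

If a function of one variable has its $l$th derivative bounded below in magnitude on an interval, the subset where its magnitude is at most $t$ has length $O(t^{1/l})$. Since the input density is bounded, we obtain
$$\Pr(|h(x)|\le t)\le Ct^{c}$$
uniformly over the family.

Choose representatives that realize the distance between the two units. Then
$$\frac{w_1^+-w_2^+}{\operatorname{dist}(\theta_1,\theta_2)}=a_1+sa_2h(x),\qquad a_1^2+a_2^2=1.$$
We bound the probability that this has magnitude at most $t<1/4$. For inputs with $|a_2h(x)|\ge\sqrt t$, the gaussian density of $s$ bounds it by $C\sqrt t/\eta$. For the other inputs, the event requires either $|h(x)|\le2\sqrt t$ or $|s|\ge1/(4\sqrt t)$. The latter has probability at most $C(1+|w_1|)\sqrt t$.

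In the MLP case, the new distance may instead be realized by the opposite representative. The gaussian density and sublevel bounds then apply to $w_1^+ +w_2^+$, with $h=\phi(x,J_1)+\phi(x,J_2)$. Altogether,
$$\Pr(R\le t)\le C\eta^{-1}(1+|w_1|)t^{c}.$$
Integrating the two tails proves (b). For a tangent vector, use $d^+=d+s\phi_1^Tu$ in the same way. ∎
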